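\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\om}{\bs{\omega}}
\newcommand{\ph}{\bs{\phi}}
\newcommand{\ps}{\bs{\psi}}
\newcommand{\la}{\bs{\lambda}}
\newcommand{\x}{\mb{x}}
\newcommand{\z}{\mb{z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{A Short Proof of the Constrained Maximum Likelihood Theorem for Partially Identified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Bouchard-C\^ot\'e, Cohen Freue and Gustafson (2016) studied models in which some parameters are identified only through equality constraints. They showed that the Lagrange equations have a consistent root, that this root is a local constrained maximum of the likelihood, and that it is asymptotically normal jointly with its multiplier. We derive all three statements from one mean value inequality for the gradient of the Lagrangian. The proof does not use Brouwer's theorem, the Lagrange multiplier rule, a second-order test or a partitioned inverse. It also gives local uniqueness, and it works under a weaker rank condition, which is needed to cover the missing data example of the original paper.

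\medskip
\noindent Keywords: Equality constraints; Partial identification; Singular information matrix; Lagrangian; Contraction mapping.

\medskip
\noindent MSC2020: 62F12 (Primary); 62F30.
\end{abstract}

\section{Introduction}

When data are missing or mismeasured, their distribution may determine only part of the parameter vector; see Manski~\cite{Manski} for many examples. Often the model has a transparent parameterization~\cite{Gustafson}, in which one block of parameters determines the likelihood and the other block does not appear in it. Scientific assumptions that link the two blocks by equations can then restore identification, and it is natural to maximize the likelihood subject to those equations.

Luo et al.~\cite{Luo} established existence, local maximality and asymptotic normality for this estimator by adapting the theory of Aitchison and Silvey~\cite{AS}. Each conclusion has its own argument. For existence, the multiplier and the unidentified block are eliminated in turn, so that a form of Brouwer's theorem applies. For maximality, the signs of the leading minors of a bordered Hessian are determined. For the covariance, a matrix of $3\times3$ blocks is inverted and a sandwich product is multiplied out.

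Constraints that repair a singular information matrix go back to Silvey~\cite{Silvey}, and later treatments of constrained likelihood include Crowder~\cite{Crowder} and Osborne~\cite{Osborne}. Two general methods are shorter than that of~\cite{Luo}. The textbook method~\cite[Section~9]{NM} takes a maximizer over the constraint set, proves it consistent, invokes the multiplier rule, expands the resulting equations and solves them by a partitioned inverse. To conclude that a given root of the equations is that maximizer requires a further argument. The other method treats the equations directly by local inversion~\cite{YJ}. Kuchibhotla~\cite[Sections~2 and~6]{Kuch} bases it on the contraction principle and obtains existence and a linear expansion under equality constraints. This is the closest earlier work, and our existence step is the same contraction argument. More recently, Fukasawa~\cite{Fukasawa} gave a short derivation of the order of the multiplier, assuming root-$n$ consistency of the estimator.

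In this paper, we show that the inequality behind the contraction is the only estimate the whole theorem needs. Two observations replace the remaining work. First, on the constraint set the Lagrangian does not depend on the multiplier. When comparing two feasible points we may therefore move the multiplier as we please, and we move it so that the Lagrangian decreases along the straight line between them. This proves maximality. Second, the covariance of the gradient is the symmetric part of the bordered information matrix, once the sign of its last block row is changed. This evaluates the sandwich product in one line.

Both observations have classical relatives. The quadratic form produced by the first is of the kind used by Silvey~\cite{Silvey} and in augmented Lagrangians~\cite{Hestenes}. The sign change in the second is familiar from the numerical analysis of saddle point systems~\cite{BGL}. Our contribution is the short proof obtained by using them in this way.

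We begin with the notation and the conditions. We then prove existence and maximality, followed by the limiting distribution. Finally, we return to the example of~\cite{Luo} and comment on the role of the conditions.

\section{Statistical problem}

We keep the notation of~\cite{Luo}. The parameter is $\om=(\ph,\ps)\in\mathbb{R}^r\times\mathbb{R}^{s-r}$, and the log-likelihood of the sample $\x=(x_1,\dots,x_n)$ is $\ell(\x,\ph)=\sum_i\log f(x_i,\ph)$. Its gradient and Hessian in $\ph$ are $\mb{s}(\x,\ph)$ and $\mb{M}_{\x,\ph}$. The constraint function $\mb{h}$ takes values in $\mathbb{R}^t$ and vanishes at the true value $\om^*$. We split its $s\times t$ matrix of derivatives after row $r$:
$$
\mb{H}_{\om}=\left(\frac{\partial h_k(\om)}{\partial\omega_i}\right)_{i,k}=\begin{pmatrix}\mb{J}_{\om}\\ \mb{K}_{\om}\end{pmatrix}.
$$
The values of these matrices at $\om^*$ are written $\mb{H}$, $\mb{J}$ and $\mb{K}$. The estimate is sought among the solutions of
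\begin{equation}\label{eq:lag}
\frac1n\mb{s}(\x,\ph)+\mb{J}_{\om}\la=\mb{0},\qquad \mb{K}_{\om}\la=\mb{0},\qquad \mb{h}(\om)=\mb{0}.
\end{equation}

We treat $\z=(\om,\la)$ as a single column vector and put
$$
L(\z)=\frac1n\ell(\x,\ph)+\la^T\mb{h}(\om),\qquad \mb{F}=\nabla L,\qquad \z^*=(\om^*,\mb{0}).
$$
Then \eqref{eq:lag} says that $\mb{F}(\z)=\mb{0}$, and $\mb{F}(\z^*)=(\mb{s}(\x,\ph^*)/n,\mb{0},\mb{0})$. Vectors carry the Euclidean norm and matrices the operator norm.

\section{The constrained maximum likelihood estimation}

Let $U_\delta=\{\om:\|\om-\om^*\|\le\delta\}$ and fix $\alpha>0$. In~\cite{Luo}, the density satisfies the Cram\'er-type conditions of~\cite{AS} on $U_\alpha$. These are used there only through the following consequences of the central limit theorem and the law of large numbers, which we take as our hypotheses. There are a symmetric positive definite matrix $\mb{B}$, the information for $\ph$, and a constant $\kappa_1$ such that
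\begin{equation}\label{eq:clt}
n^{-1/2}\,\mb{s}(\x,\ph^*)\stackrel{d}{\rightarrow}\mathcal{N}_r(\mb{0},\mb{B})
\end{equation}
and, whenever $0<\delta<\alpha$, $0<\epsilon<1$ and $n\ge n(\delta,\epsilon)$, some event $\mb{X}_n$ has these properties:
\begin{enumerate}
\item[($\mathcal{X}1$)] $\Pr\{\mb{X}_n\}>1-\epsilon$.
\item[($\mathcal{X}2$)] On $\mb{X}_n$, $\|\mb{s}(\x,\ph^*)/n\|<\delta^2$.
\item[($\mathcal{X}3$)] On $\mb{X}_n$, the entries of $\mb{M}_{\x,\ph^*}/n+\mb{B}$ have modulus at most $\delta$.
\item[($\mathcal{X}4$)] On $\mb{X}_n$, the third partial derivatives of $\ell/n$ exist and have modulus at most $2\kappa_1$ throughout $U_\alpha$.
\end{enumerate}
For the constraints we assume:
\begin{enumerate}
\item[($\mathcal{H}1$)] $\mb{h}$ has continuous first partial derivatives on $U_\alpha$.
\item[($\mathcal{H}2$)] The second partial derivatives of each $h_k$ exist and have modulus at most $2\kappa_2$ on $U_\alpha$.
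\item[($\mathcal{H}3'$)] $\rank\mb{H}=t$ and $\rank\mb{K}=s-r$.
\end{enumerate}
Condition ($\mathcal{H}3$) of~\cite{Luo} asks for $\rank\mb{J}=t$ and $\rank\mb{K}=s-r$, and so implies ($\mathcal{H}3'$). The other conditions are unchanged, and all are in force throughout this section. A function with locally bounded partial derivatives is continuous. Hence ($\mathcal{X}4$) and ($\mathcal{H}1$) make $L$ continuously differentiable for $\x\in\mb{X}_n$ and $\om$ interior to $U_\alpha$.

\subsection{Existence of the constrained maximum likelihood estimate}

Let $\mb{D}=\diag(\mb{B},\mb{0})$ be the $s\times s$ information matrix for $\om$. The bordered information matrix is
$$
\mb{A}=\begin{pmatrix}\mb{D}&-\mb{H}\\-\mb{H}^T&\mb{0}\end{pmatrix}
=\begin{pmatrix}\mb{B}&\mb{0}&-\mb{J}\\ \mb{0}&\mb{0}&-\mb{K}\\-\mb{J}^T&-\mb{K}^T&\mb{0}\end{pmatrix}.
$$
Our first lemma is the only place where the rank condition is used. Its last assertion is standard; compare~\cite[Lemma~16.1]{NW}.

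\begin{lemma}\label{lem:A}
There is $\mu>0$ such that $\mb{d}^T\mb{A}\mb{d}\ge\mu\|\mb{d}\|^2$ for all $\mb{d}=(\mb{u},-\mb{H}^T\mb{u})$ with $\mb{u}\in\mathbb{R}^s$. Moreover, $\mb{A}$ is non-singular.
\end{lemma}

\begin{proof}
For such $\mb{d}$ we have $\mb{d}^T\mb{A}\mb{d}=Q(\mb{u})$, where $Q(\mb{u})=\mb{u}^T\mb{D}\mb{u}+2\|\mb{H}^T\mb{u}\|^2\ge0$. If $Q(\mb{u})=0$, then $\mb{u}=(\mb{0},\mb{b})$ with $\mb{K}^T\mb{b}=\mb{0}$, so $\mb{u}=\mb{0}$. Thus $\mb{A}$ is positive definite on the subspace formed by these $\mb{d}$, which gives $\mu$.

If $\mb{A}(\mb{u},\mb{v})=\mb{0}$, then $\mb{H}^T\mb{u}=\mb{0}$ and $\mb{D}\mb{u}=\mb{H}\mb{v}$, so $Q(\mb{u})=\mb{u}^T\mb{H}\mb{v}=0$. Hence $\mb{u}=\mb{0}$ and $\mb{H}\mb{v}=\mb{0}$, which forces $\mb{v}=\mb{0}$.
\end{proof}

We write $\mb{P}=\mb{A}^{-1}$. The next lemma is the inequality from which everything follows. It restricts only one of the two multipliers.

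\begin{lemma}\label{lem:F}
There is a constant $\kappa$, independent of $\delta$, $\epsilon$, $n$ and $\x$, such that for $\delta<\alpha/\sqrt{s}$ and $\x\in\mb{X}_n$,
\begin{equation}\label{eq:key}
\|\mb{F}(\z)-\mb{F}(\z')+\mb{A}(\z-\z')\|\le\kappa\delta\,\|\z-\z'\|
\end{equation}
whenever $\z=(\om,\la)$ and $\z'=(\om',\la')$ satisfy $\om,\om'\in U_\delta$ and $\|\la'\|\le\delta$.
\end{lemma}

\begin{proof}
The matrix of partial derivatives of $\mb{F}$ is
$$
\begin{pmatrix}\diag(\mb{M}_{\x,\ph}/n,\mb{0})+\sum_k\lambda_k\nabla^2h_k(\om)&\mb{H}_{\om}\\[2pt] \mb{H}_{\om}^T&\mb{0}\end{pmatrix}.
$$
The cube $\max_i|\omega_i-\omega_i^*|\le\delta$ lies inside $U_\alpha$. On it, $\mb{M}_{\x,\ph}/n=-\mb{B}+O(\delta)$ by ($\mathcal{X}3$) and ($\mathcal{X}4$), and $\mb{H}_{\om}=\mb{H}+O(\delta)$ by ($\mathcal{H}2$). Here the implied constants depend only on $\kappa_1$, $\kappa_2$ and the dimensions.

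Move from $\z'$ to $\z$ one coordinate at a time, in order. During the first $s$ moves the multiplier is $\la'$, so the sum over $k$ is $O(\delta)$. The last $t$ moves involve only the last $t$ columns, which do not contain that sum. So along the $j$-th move, $\partial F_i/\partial z_j=-A_{ij}+O(\delta)$ for every $i$. By the mean value theorem, this move changes $F_i$ by $(-A_{ij}+O(\delta))(z_j-z_j')$. Summing over $j$ gives \eqref{eq:key}.
\end{proof}

We can now prove Theorem~1 of~\cite{Luo} together with the maximality statement that follows it there.

\begin{theorem}\label{thm:exist}
Let $\delta>0$ be so small that $\delta<\alpha/\sqrt{s}$, $\kappa\delta<\mu$ and $(1+\kappa)\|\mb{P}\|\delta<1/2$, and let $\x\in\mb{X}_n$. Then \eqref{eq:lag} has exactly one solution $\hat{\z}=(\hat{\om},\hat{\la})$ with $\hat{\om}\in U_\delta$. It is measurable in $\x$, the point $\hat{\om}$ is interior to $U_\delta$, and $\ell(\x,\ph)<\ell(\x,\hat{\ph})$ for every other $\om\in U_\delta$ with $\mb{h}(\om)=\mb{0}$.
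\end{theorem}

\begin{proof}
The solutions are the fixed points of $\mb{T}(\z)=\z+\mb{P}\mb{F}(\z)$. For $\z,\z'$ as in Lemma~\ref{lem:F}, applying $\mb{P}$ to the vector in \eqref{eq:key} gives
\begin{equation}\label{eq:T}
\|\mb{T}(\z)-\mb{T}(\z')\|\le\kappa\|\mb{P}\|\delta\,\|\z-\z'\|\le\tfrac12\|\z-\z'\|.
\end{equation}
By ($\mathcal{X}2$), $\|\mb{T}(\z^*)-\z^*\|\le\|\mb{P}\|\delta^2<\delta/2$. So $\mb{T}$ is a contraction of the closed ball $\|\z-\z^*\|\le\delta$ into its interior. By the contraction principle, the iterates of $\mb{T}$ from $\z^*$ converge to a fixed point $\hat{\z}$ in that interior. The iterates are measurable in $\x$, and hence so is $\hat{\z}$. Any fixed point $\z$ with $\om\in U_\delta$ satisfies $\|\z-\hat{\z}\|\le\frac12\|\z-\hat{\z}\|$ by \eqref{eq:T}, and so equals $\hat{\z}$.

Now let $\om=\hat{\om}+\mb{u}\in U_\delta$ with $\mb{u}\ne\mb{0}$ and $\mb{h}(\om)=\mb{0}$, and put $\mb{d}=(\mb{u},-\mb{H}^T\mb{u})$. Wherever $\mb{h}$ vanishes, $L=\ell/n$ for every value of the multiplier. The mean value theorem therefore gives $\tau\in(0,1)$ with
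$$
\frac{\ell(\x,\ph)-\ell(\x,\hat{\ph})}{n}=L(\hat{\z}+\mb{d})-L(\hat{\z})=\mb{d}^T\mb{F}(\hat{\z}+\tau\mb{d}).
$$
As $U_\delta$ is convex, \eqref{eq:key} applies with $\z=\hat{\z}+\tau\mb{d}$ and $\z'=\hat{\z}$. Using $\mb{F}(\hat{\z})=\mb{0}$ and Lemma~\ref{lem:A}, we obtain
\[
\mb{d}^T\mb{F}(\hat{\z}+\tau\mb{d})\le-\tau\,\mb{d}^T\mb{A}\mb{d}+\tau\kappa\delta\|\mb{d}\|^2\le-\tau(\mu-\kappa\delta)\|\mb{d}\|^2<0.\qedhere
\]
\end{proof}

\subsection{Asymptotic distributions}

Call a sequence of random vectors $\hat{\z}_n=(\hat{\om}_n,\hat{\la}_n)$ a \emph{consistent root} if it solves \eqref{eq:lag} with probability tending to one and $\hat{\om}_n\to\om^*$ in probability. To construct one, let $\delta=\epsilon=\delta_n$ tend to zero so slowly that $n\ge n(\delta_n,\delta_n)$ for all large $n$. Take the solution of Theorem~\ref{thm:exist} on $\mb{X}_n$ and any measurable value elsewhere. The estimator defined in~\cite{Luo} is a consistent root, so the following result contains Theorem~2 of that paper. As there, $\mb{P}_{ij}$ denotes the blocks of $\mb{P}$ for the partition $(\ph,\ps,\la)$.

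\begin{theorem}\label{thm:normal}
Every consistent root satisfies
$$
\sqrt{n}\begin{pmatrix}\hat{\ph}_n-\ph^*\\ \hat{\ps}_n-\ps^*\\ \hat{\la}_n\end{pmatrix}
\stackrel{d}{\rightarrow}
\mathcal{N}_{s+t}\left(\mb{0},\begin{pmatrix}\mb{P}_{11}&\mb{P}_{12}&\mb{0}\\ \mb{P}_{21}&\mb{P}_{22}&\mb{0}\\ \mb{0}&\mb{0}&-\mb{P}_{33}\end{pmatrix}\right).
$$
\end{theorem}

\begin{proof}
By \eqref{eq:clt}, $\sqrt{n}\,\mb{F}(\z^*)$ converges in distribution to $\mathcal{N}_{s+t}(\mb{0},\bs{\Sigma})$, where $\bs{\Sigma}=\diag(\mb{D},\mb{0})$. Let $\delta=\epsilon=\delta_n\to0$ as above, slowly enough that also $\Pr\{\hat{\om}_n\in U_{\delta_n}\}\to1$. With probability tending to one, \eqref{eq:T} applies to $\z=\hat{\z}_n$ and $\z'=\z^*$ and reads
$$
\|\hat{\z}_n-\z^*-\mb{P}\mb{F}(\z^*)\|\le\kappa\|\mb{P}\|\delta_n\|\hat{\z}_n-\z^*\|\le\tfrac12\|\hat{\z}_n-\z^*\|.
$$
On that event $\|\hat{\z}_n-\z^*\|\le2\|\mb{P}\mb{F}(\z^*)\|=O_p(n^{-1/2})$, so the middle term is $o_p(n^{-1/2})$. Since $\mb{P}$ is symmetric, Slutsky's lemma shows that $\sqrt{n}(\hat{\z}_n-\z^*)$ has the limit $\mathcal{N}_{s+t}(\mb{0},\mb{P}\bs{\Sigma}\mb{P})$.

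Put $\mb{E}=\diag(\mb{I}_s,-\mb{I}_t)$. The off-diagonal blocks cancel in $\mb{A}\mb{E}+\mb{E}\mb{A}$, leaving $2\bs{\Sigma}$. Hence
$$
\mb{P}\bs{\Sigma}\mb{P}=\tfrac12\mb{P}(\mb{A}\mb{E}+\mb{E}\mb{A})\mb{P}=\tfrac12(\mb{E}\mb{P}+\mb{P}\mb{E}),
$$
which is the stated matrix.
\end{proof}

The proof has not required formulas for the $\mb{P}_{ij}$. When $\rank\mb{J}=t$, those listed in~\cite{Luo} can be recovered as follows. Put $\mb{G}=(\mb{J}^T\mb{B}^{-1}\mb{J})^{-1}$ and $\mb{W}=(\mb{K}\mb{G}\mb{K}^T)^{-1}$. In the system $\mb{A}(\mb{a},\mb{b},\mb{c})=(\mb{p},\mb{q},\mb{w})$, write $\mb{y}=\mb{w}+\mb{J}^T\mb{B}^{-1}\mb{p}$. The first, third and second block rows give, in turn, $\mb{a}=\mb{B}^{-1}(\mb{p}+\mb{J}\mb{c})$, $\mb{c}=-\mb{G}(\mb{y}+\mb{K}^T\mb{b})$ and $\mb{b}=\mb{W}(\mb{q}-\mb{K}\mb{G}\mb{y})$. Reading off coefficients,
\begin{align*}
\mb{P}_{22}&=\mb{W}, & \mb{P}_{23}&=-\mb{W}\mb{K}\mb{G}, & \mb{P}_{33}&=-\mb{G}+\mb{G}\mb{K}^T\mb{W}\mb{K}\mb{G},\\
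\mb{P}_{12}&=\mb{B}^{-1}\mb{J}\mb{P}_{23}^T, & \mb{P}_{13}&=\mb{B}^{-1}\mb{J}\mb{P}_{33}, & \mb{P}_{11}&=\mb{B}^{-1}+\mb{B}^{-1}\mb{J}\mb{P}_{33}\mb{J}^T\mb{B}^{-1}.
\end{align*}

\section{Example problem}

The weaker rank condition matters in the example of~\cite[Section~4]{Luo}. There a binary response $Y$ is observed only when $R=1$, and two binary covariates define four cells $c=(j,k)$. Assume that all joint probabilities are positive, and put
$$
\pi_c=\Pr(R=1\mid c),\quad a_c=\logit\Pr(Y=1\mid c,R=1),\quad b_c=\logit\Pr(Y=1\mid c,R=0).
$$
Let $\ph$ consist of the $\pi_c$, the $a_c$ and three free covariate probabilities, and let $\ps$ consist of the $b_c$. The observed data follow a regular multinomial model in $\ph$. These coordinates differ from the free probabilities of~\cite{Luo} by smooth invertible changes of $\ph$ and of $\ps$ separately, which preserve the ranks of $\mb{J}$, $\mb{K}$ and $\mb{H}$.

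Missingness at random and the absence of a logistic interaction give $t=5$ constraint functions,
$$
h_c=b_c-a_c,\qquad h_5=\sum_c\sigma_c\logit\{\pi_c\expit a_c+(1-\pi_c)\expit b_c\},
$$
where $\sigma_c=(-1)^{j+k}$ and $\expit$ is the inverse of $\logit$. At the true value $a_c=b_c$, so the differentials there are
$$
dh_c=db_c-da_c,\qquad dh_5=\sum_c\sigma_c\{\pi_c\,da_c+(1-\pi_c)\,db_c\}.
$$
Only the four rows of $\mb{J}$ belonging to the $a_c$ are non-zero. Thus $\rank\mb{J}=4<t$, and condition ($\mathcal{H}3$) of~\cite{Luo} fails.

On the other hand, the four $dh_c$ show that $\rank\mb{K}=4=s-r$. The combination $dh_5-\sum_c\sigma_c(1-\pi_c)\,dh_c=\sum_c\sigma_c\,da_c$ is non-zero and contains no $db_c$, so $\rank\mb{H}=5$. Hence ($\mathcal{H}3'$) holds, and Theorems~\ref{thm:exist} and~\ref{thm:normal} justify the normal approximation used in that example, with $\mb{P}$ computed as $\mb{A}^{-1}$.

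\section{Discussion}

Existence, maximality and the linear expansion are three uses of \eqref{eq:key}: between two points near $\z^*$, along a line leaving the root, and between the root and $\z^*$. The unidentified block needs no separate estimate, because it is absorbed in Lemma~\ref{lem:A}.

The rank condition cannot be weakened further while $\mb{A}$ remains invertible. If $\mb{H}\mb{v}=\mb{0}$, then $\mb{A}$ annihilates $(\mb{0},\mb{0},\mb{v})$, and if $\mb{K}^T\mb{b}=\mb{0}$, it annihilates $(\mb{0},\mb{b},\mb{0})$. The restriction $t\le r$ made in~\cite{Luo} is not needed, and constraints that involve $\ps$ alone are allowed. As in~\cite{Luo}, the conclusions are local, since the conditions say nothing about the likelihood or the constraints outside $U_\alpha$.

\end{document}
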